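# The Cost of Bayesian Learning beyond Social Quilts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents in a network receive signals over time and send reports to their neighbors. Li and Tan show that in a social quilt, one number per report lets everyone count every signal exactly once, as soon as it can reach her. We bound how far richer reports can extend this result. We consider two states, three-valued signals, and deterministic procedures that work for every signal sequence. In a simple circle of $L$ agents, the optimal report size is $(L/4)\log_2 3+O(\log L)$ bits, even when the network is common knowledge. If signals may be counted up to $\tau\le L/10$ periods late, the optimal average size is of order $L\log(\tau+2)/(\tau+1)^2$, and no network needs more than this order. Without simple circles, the worst-case size is exponential in the size of the largest clique. Finally, social quilts are the networks of Gromov hyperbolicity zero. With bounded degree and hyperbolicity $\delta$, a bounded list of numbers per report suffices. Its worst-case length is doubly exponential in $\delta$, and this remains so with a delay of $\delta/20$. With a delay of $8\delta+1$, it is at most singly exponential.

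JEL: D83, D85

Keywords: Bayesian learning, social quilts, tagged information, communication complexity.

## 1 Introduction

People who learn from their neighbors usually pass on a summary of what they have heard and omit where it came from. Summaries are short, but someone who receives two of them cannot tell how much evidence they share. This paper asks how long reports must be if everyone is to count each piece of evidence once and on time.

Consider villages located around a lake, each of which observes how a new crop performs every season. News travels along the shore in both directions. To avoid double counting, each observation must be withdrawn from circulation when it reaches the far side. By then it has been added to many other observations, each of which must be withdrawn at a different village. One might hope that a few extra statistics would be enough for this bookkeeping. We show that they are not. Some village must say about a quarter as much as it would by repeating every observation made around the lake.

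The literature offers two ways to count correctly. In the tagged information model of Acemoglu, Bimpikis and Ozdaglar (2014), signals travel separately. This works in every network, but reports grow with the population. In Li and Tan (2016, 2020), agents report only their estimates and remove repetition within their local networks. In a *social quilt*, a tree-like union of cliques, the outcome is *strongly Bayesian*: in every period, each agent holds the posterior given all signals that could have reached her. Li and Tan identify two obstacles in other networks, namely simple circles and asymmetric information among neighbors. Section 7.1 of their 2016 paper asks what richer messages can achieve. It observes that complete tags suffice, and leaves open the range between one estimate and complete tags.

We study this range for two states and three-valued signals. Our lower bounds cover every deterministic procedure, including those designed with full knowledge of the network.

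We first determine the cost of a simple circle. With $L$ agents, strongly Bayesian learning takes $(L/4)\log 3+O(\log L)$ bits per report, compared with $O(\log L)$ in any social quilt. We then allow signals to be counted late. For every delay up to $L/10$, the circle is the most expensive network up to a constant factor. In particular, if reports must be as short on average as those used in a social quilt, the worst-case delay is of order $\sqrt L$.

Next we consider asymmetric information alone. In a network with no simple circle and largest clique of size $\omega$, reports of $2^{\omega-1}$ numbers suffice. This bound is tight within a factor of order $\omega^2$.

Finally, we ask whether the result for social quilts extends to networks that resemble them. Social quilts are exactly the networks whose distances satisfy the four-point condition of a tree, and Gromov's hyperbolicity $\delta$ measures the violation of that condition. If degrees are at most $\Delta$, then $2^{\Delta^{5\delta+3}}$ numbers per report suffice, however large the population. The double exponential is necessary. For $\Delta\ge3$ and $\delta\geq 40$, we construct networks that require $2^{\Delta^{\delta/8}}$ numbers even with a delay of $\delta/20$. With a delay of $8\delta+1$, however, $\Delta^{8\delta+3}$ numbers always suffice.

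Our paper is related to work on Bayesian learning in known networks. Mossel, Olsman and Tamuz (2016) show that exchanging posteriors aggregates a single round of Gaussian signals in finite time; see also Proposition 11 of Li and Tan (2016). In our setting signals keep arriving, and each has its own deadline at each agent. These deadlines generate the lower bounds.

It is also related to work on computation in networks. Cohen and Kaplan (2004) study sums whose weights decay with distance. Pignolet, Schmid and Wattenhofer (2010) study the trade-off between delay and communication when aggregating toward the root of a tree. Appuswamy et al. (2011) give cut-set bounds for a single receiver without deadlines. Our Lemma 1 adapts the cut-set argument to many receivers with deadlines. The difficulty in the circle resembles that of maintaining an exact sum over a sliding window (Datar et al. 2002).

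We borrow several tools. Encoding set intersection in distances is standard in lower bounds for computing the diameter (Frischknecht, Holzer and Wattenhofer 2012; Abboud, Vassilevska Williams and Wang 2016). Adding two messages that travel in opposite directions comes from network coding (Wu, Chou and Kung 2005). The tags in Proposition 4 adapt Cannon's (1984) argument that hyperbolic groups have finitely many cone types. The routing in Proposition 6 is in the spirit of the pair decomposition of Callahan and Kosaraju (1995) and the distance counters of Kopczyński and Celińska-Kopczyńska (2017).

Section 2 sets up the model and Section 3 gives a general lower bound. Section 4 studies the two obstacles, and Section 5 studies networks close to social quilts. Section 6 discusses extensions and concludes.

## 2 Learning procedures and their reports

### 2.1 Model setup

A network $(g,G)$ is a connected undirected graph on $L\ge2$ numbered agents. Agent $i$'s set of neighbors is $N_i$, and $d(i,j)$ is the length of a shortest path from $i$ to $j$. A *simple circle* is a chordless cycle of at least four agents. A network is a *social quilt* if any two agents on a common cycle are linked. Logarithms are to base 2.

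There are two equally likely states. In each period $t=0,1,\dots$, agent $j$ receives a signal $x_t^j\in\{-1,0,1\}$. The value $0$ is uninformative and has the same probability $\psi\in(0,1)$ in both states. A nonzero signal points to the true state with probability $\phi\in(1/2,1)$. Signals are independent conditional on the state, and we set $x^j_t=0$ for $t<0$. The posterior log odds given a fixed set of signals equal their sum times $\log(\phi/(1-\phi))$. We therefore identify estimates with sums.

In period $t$, each agent first sends one report, which all her neighbors hear. She then observes her signal and forms an estimate $p_t^i$. A *procedure* specifies each report and estimate as a function of the signals and reports the agent has observed. These functions are arbitrary and may depend on the entire network.

Say that $x_u^j$ *arrives* at $i$ in period $u+d(i,j)$. The sum of the signals that have arrived at $i$ by period $t$ is

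$$q_t^i=\sum_{j\in g}\ \sum_{u\le t-d(i,j)}x_u^j .$$

**Definition 1.** *Let $\tau\ge0$ be an integer. A procedure has delay $\tau$ if the following holds for every signal sequence, agent $i$ and period $t$. The estimate $p_t^i$ is the sum of a set of signals that includes all those arriving at $i$ by $t-\tau$ and none of those arriving after $t$. A procedure with delay $0$, so that $p^i_t=q^i_t$, is strongly Bayesian.*

Up to the dating of estimates, delay $0$ is the criterion in equation (12) of Li and Tan (2016). In all our constructions, the set of signals counted does not depend on their realizations, so the estimates are posteriors.

Let $H_T^i$ be the number of different sequences of reports that $i$ sends in the first $T$ periods, as the signals vary. The *size* of a procedure, in bits per report, is

$$\max_{i\in g}\ \limsup_{T\to\infty}\frac{\log H_T^i}{T}.$$

The *cost* $c_\tau(G)$ is the infimum of the sizes of procedures with delay $\tau$.

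### 2.2 Remarks and an illustrating example

**Two benchmarks.** Call an integer in $[-L,L]$ a *word*. It carries $\ell=\log(2L+1)$ bits. Any sum containing at most one signal per agent is a word, and in particular $q_t^i-q_{t-1}^i$ is a word. By Proposition 4 of Li and Tan (2016), reporting estimates is enough for strongly Bayesian learning in a social quilt. Agents can equally report the changes in their estimates, so $c_0(G)\le\ell$ there. In any network, each agent can instead repeat each signal once, in the period after it arrives. Hence $c_0(G)\le L\log3$.

**The unit of cost.** Fix agent $i$'s own signals at zero. Once $t$ exceeds the diameter, the successive changes in $q_t^i$ involve disjoint sets of $L-1$ signals. Each can thus take any of $2L-1$ values, and her neighbors' reports must determine them all. Therefore

$$c_0(G)\ge \frac{\log(2L-1)}{|N_i|}.\tag{1}$$

With bounded degrees, a bounded number of words is the best one can hope for.

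**The horizon.** In Li and Tan (2016), informative signals stop at a date unknown to the agents. Requiring correctness for every such date is the same as requiring it for every signal sequence.

**Example 1.** *Evidence that is visible only from the far side.* Let $O_L$ be the simple circle on agents $0,\dots,L-1$, with labels taken modulo $L$, and let $D=\lfloor L/2\rfloor$. Suppose $j$ receives $+1$ in periods $u$ and $u+2$, and both her neighbors receive $-1$ in period $u+1$.

Take an agent at distance $d$ from $j$, with $0<d<D$. One positive and one negative signal arrive in period $u+d$, and another such pair arrives in period $u+d+2$. Her correct estimate never moves. At distance $D$, however, the second negative signal arrives early. There the pattern contributes $-1$ in period $u+D+1$, and nothing outside periods $u+D$ and $u+D+1$.

Now place this pattern or its negative at every $j\in\{3,6,\dots,3n\}$ and every $u\in\{0,3,6,\dots\}$, where $n=\lfloor (D-1)/3\rfloor$. The patterns use disjoint signals. The sum $q^{j+D}_{u+D+1}$ equals $\pm1$ and reveals the sign chosen at $(j,u)$.

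All these observers learn only through agents $1$ and $D+1$. Those two agents must therefore convey $n$ bits every three periods, and the size is at least $n/6$, or about $L/36$. This holds even if agents need only name the more likely state given the signals that have arrived, in every period and for every signal sequence. ⋄

## 3 A general lower bound

In Example 1, different observers receive the same signals in different orders, so their estimates together reveal much more than a total. The next lemma measures this effect by the rank of a matrix. Proofs not given in the text are in the Appendix.

**Lemma 1.** *Let $M=2\tau+1$. Let $A,B,C$ be disjoint nonempty sets of agents such that every path from $A$ to $B$ meets $C$. Suppose that*

$$d(a,b)=d_0+M\,e(a,b)\qquad(a\in A,\ b\in B)$$

*for integers $d_0$ and $e(a,b)$. If the matrix $K(z)=(z^{e(a,b)})_{b\in B,\,a\in A}$ has rank $r$ over the field of rational functions in $z$, then*

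$$c_\tau(G)\ge\frac{r\log(M+2)}{M\,|C|}.$$

Intuitively, we let signals come in bursts that are far enough apart for the permitted delay to be irrelevant at certain dates. The estimates in $B$ at those dates identify the bursts of $r$ agents in $A$. All of this information must pass through $C$.

The rank can be exponentially larger than $|C|$. Two of our constructions achieve this with the following standard matrix.

**Lemma 2.** *Let $a$ and $b$ range over the nonempty subsets of $\{1,\dots,k\}$. Set $e(a,b)=0$ if $a\cap b\neq\emptyset$, and $e(a,b)=1$ otherwise. Then $(z^{e(a,b)})$ has rank $2^k-1$.*

## 4 Bayesian learning outside social quilts

### 4.1 A simple circle requires long reports

A line of agents is a social quilt and needs only one word per report. Linking its two ends raises the cost from logarithmic to linear.

**Proposition 1.** *For $L\ge4$ and $D=\lfloor L/2\rfloor$,*

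$$\frac{D-1}{2}\log3\ \le\ c_0(O_L)\ \le\ \Big(\frac D2+2\Big)\log3+2\ell .$$

*Hence $c_0(O_L)=(L/4)\log 3+O(\log L)$.*

Two savings are possible relative to repeating every signal. First, a signal needs to travel individually in only one direction, since its individual value is needed only at the far side. Second, one report can serve both directions, because each neighbor can subtract what she supplied. Each saving is a factor of two, and the proposition shows that asymptotically nothing more can be saved.

Allowing delay lowers the cost, at the following rate.

**Proposition 2.** *There are absolute constants $\kappa_1,\kappa_2>0$ such that, for $L\ge10$ and $0\le\tau\le L/10$,*

$$\kappa_1\frac{L\log(\tau+2)}{(\tau+1)^2}\ \le\ c_\tau(O_L)\ \le\ \max_{G}c_\tau(G)\ \le\ \kappa_2\frac{L\log(\tau+2)}{(\tau+1)^2}.$$

*The maximum is over all networks with $L$ agents.*

The square appears because signals can be pooled both across about $\tau$ nearby agents and across about $\tau$ periods. The total of such a pool takes about $\log\tau$ bits.

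**Corollary 1.** *Fix $m\ge1$. As $L\to\infty$, the smallest $\tau$ such that $c_\tau(G)\le m\ell$ for all $L$-agent networks is of order $\sqrt L$. The same is true for the circle alone.*

### 4.2 Local asymmetric information has an exponential cost

A network without simple circles fails to be a social quilt when two linked agents have common neighbors who are not linked to each other. The worst-case cost of this obstacle depends on the size of cliques.

**Proposition 3.** *Consider networks with no simple circle whose largest clique has $\omega\ge2$ agents.*

*(1) Every such network has a strongly Bayesian procedure with at most $2^{\omega-1}$ words per report.*

*(2) For every $\omega$, some such network satisfies $c_0(G)\ge (2^{\omega-1}-1)\,\ell/\omega^2$.*

In part (1), an agent reports how much of her new evidence has not yet reached each of certain groups of her neighbors. Without simple circles, these reports determine all overlaps by inclusion and exclusion. In part (2), evidence can enter a central clique through any subset of its members. Listeners attached to different subsets force the clique to keep all these flows apart.

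## 5 When the network is close to a social quilt

**Definition 2.** *A network is $\delta$-hyperbolic if, for any agents $i,j,k,h$, the two largest of the sums*

$$d(i,j)+d(k,h),\qquad d(i,k)+d(j,h),\qquad d(i,h)+d(j,k)$$

*differ by at most $2\delta$.*

A connected graph is $0$-hyperbolic if and only if each of its blocks is a clique (Howorka 1979), that is, if and only if it is a social quilt. Throughout this section, $\delta\ge0$ and $\Delta\ge3$ are integers.

### 5.1 Boundedly many tags guarantee strong Bayesian learning

**Proposition 4.** *Every $\delta$-hyperbolic network with degrees at most $\Delta$ has a strongly Bayesian procedure with at most $2^{\Delta^{5\delta+3}}$ words per report. Each agent needs to know only $\delta$ and the numbered network within distance $12\delta+7$ of herself.*

A tag in this procedure records the last few steps of a signal's route, together with the nearby agents it reached at the same times. This determines where the signal should go next and what its next tag should be. Signals with the same tag can therefore be added together and need never be separated again.

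**Corollary 2.** *Consider a family of networks with degrees at most $\Delta$ that is closed under taking connected induced subnetworks. If its simple circles have bounded length, then $c_0(G)=\Theta(\log L)$ throughout the family. Otherwise, the family contains arbitrarily large networks with $c_0(G)=\Theta(L)$.*

### 5.2 When short reports are impossible

The bound in Proposition 4 counts subsets of a neighborhood whose size is itself exponential in $\delta$. No procedure can avoid the resulting double exponential, even with some delay.

**Proposition 5.** *Let $\delta\ge40$ and $0\le\tau\le\delta/20$. There is a $\delta$-hyperbolic network with degrees at most $\Delta$ such that*

$$c_\tau(G)\ge 2^{\Delta^{\delta/8}}\,\ell .$$

The network consists of $k$ parallel copies of a tree, joined at short intervals by small hubs. A hub of bounded degree can join $k$ copies with depth about $\log k$, so $k$ can be exponential in $\delta$. Switching copies takes long enough that it never speeds a signal from a source to a listener. Each source and each listener has fast access to a different subset of the copies. Lemma 2 then yields $2^k-1$ flows that must be kept apart.

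A longer delay, still proportional to $\delta$, removes one of the exponentials.

**Proposition 6.** *Every $\delta$-hyperbolic network with degrees at most $\Delta$ has a procedure with delay $8\delta+1$ and at most $\Delta^{8\delta+3}$ words per report.*

Here signals move up a spanning tree, cross to a nearby branch, and move down. The agents no longer need to distinguish among routes of nearly equal length. Unlike the procedure in Proposition 4, this one is designed using the whole network.

## 6 Extensions and discussions

### 6.1 Other measures of message length

For $\tau=0$, the proof of Lemma 1 gives a stronger statement. Select the first $n$ signals of each of the $r$ agents used in that proof, and fix all other signals at arbitrary values. Since $q^i_t$ is linear in the signals, the reports of $C$ in the first $n+O(1)$ periods still determine the $rn$ selected signals. This has two consequences.

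First, the cost is not caused by rare signal sequences. Let $\eta$ be the entropy of one signal given the state. Conditional on the state and the other signals, these reports have entropy at least $rn\eta$. Thus some agent needs at least $r\eta/|C|$ bits per period in expectation.

Second, continuous real-valued reports do not remove the cost. Suppose signals are real and agents must compute the sums $q^i_t$, as in the normal-linear model with a common known precision. Let each report be a vector in $\mathbb R^m$ that depends continuously on the signals. We obtain a continuous injection from $\mathbb R^{rn}$ into $\mathbb R^{m|C|(n+O(1))}$. Invariance of domain gives $m\ge r/|C|$, which is $(\lfloor L/2\rfloor-1)/2$ in the circle.

### 6.2 Concluding remarks

With bounded degrees, Li and Tan's conclusion that short reports suffice extends from social quilts to all networks of bounded hyperbolicity. The worst-case cost grows doubly exponentially with the hyperbolicity, and a long circle already costs a constant fraction of repeating every signal. Knowledge of the network removes neither cost.

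These results concern exact and timely accounting of evidence. They do not say that long reports are needed to learn the state eventually. Nor is bounded hyperbolicity necessary for short reports in a particular network. In a rectangular grid, each signal can travel along its row and then along the columns, so one word for each of the four directions suffices. Characterizing $c_0(G)$ network by network remains open.

## References

Abboud, Amir, Virginia Vassilevska Williams, and Joshua Wang. 2016. "Approximation and Fixed Parameter Subquadratic Algorithms for Radius and Diameter in Sparse Graphs." *Proceedings of SODA*.

Acemoglu, Daron, Kostas Bimpikis, and Asuman Ozdaglar. 2014. "Dynamics of Information Exchange in Endogenous Social Networks." *Theoretical Economics*, 9(1): 41–97.

Appuswamy, Rathinakumar, Massimo Franceschetti, Nikhil Karamchandani, and Kenneth Zeger. 2011. "Network Coding for Computing: Cut-Set Bounds." *IEEE Transactions on Information Theory*, 57(2): 1015–1030.

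Callahan, Paul B., and S. Rao Kosaraju. 1995. "A Decomposition of Multidimensional Point Sets with Applications to k-Nearest-Neighbors and n-Body Potential Fields." *Journal of the ACM*, 42(1): 67–90.

Cannon, James W. 1984. "The Combinatorial Structure of Cocompact Discrete Hyperbolic Groups." *Geometriae Dedicata*, 16: 123–148.

Cohen, Edith, and Haim Kaplan. 2004. "Spatially-Decaying Aggregation over a Network: Model and Algorithms." *Proceedings of SIGMOD*, 707–718.

Datar, Mayur, Aristides Gionis, Piotr Indyk, and Rajeev Motwani. 2002. "Maintaining Stream Statistics over Sliding Windows." *SIAM Journal on Computing*, 31(6): 1794–1813.

Frischknecht, Silvio, Stephan Holzer, and Roger Wattenhofer. 2012. "Networks Cannot Compute Their Diameter in Sublinear Time." *Proceedings of SODA*.

Fulkerson, D. R., and O. A. Gross. 1965. "Incidence Matrices and Interval Graphs." *Pacific Journal of Mathematics*, 15(3): 835–855.

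Howorka, Edward. 1979. "On Metric Properties of Certain Clique Graphs." *Journal of Combinatorial Theory, Series B*, 27(1): 67–74.

Kopczyński, Eryk, and Dorota Celińska-Kopczyńska. 2017. "Hyperbolic Triangulations and Discrete Random Graphs." arXiv:1707.01124.

Li, Wei, and Xu Tan. 2016. "Learning in Local Networks." Working paper, April 17.

Li, Wei, and Xu Tan. 2020. "Locally Bayesian Learning in Networks." *Theoretical Economics*, 15(1): 239–278.

Mossel, Elchanan, Noah Olsman, and Omer Tamuz. 2016. "Efficient Bayesian Learning in Social Networks with Gaussian Estimators." *Proceedings of the Allerton Conference*.

Pignolet, Yvonne Anne, Stefan Schmid, and Roger Wattenhofer. 2010. "Tight Bounds for Delay-Sensitive Aggregation." *Discrete Mathematics and Theoretical Computer Science*, 12(1): 38–58.

Wu, Yaokun, and Chengpeng Zhang. 2011. "Hyperbolicity and Chordality of a Graph." *Electronic Journal of Combinatorics*, 18(1): P43.

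Wu, Yunnan, Philip A. Chou, and Sun-Yuan Kung. 2005. "Information Exchange in Wireless Networks with Network Coding and Physical-Layer Broadcast." *Proceedings of CISS*.

## Appendix: Proofs

**Proof of Lemma 1:** Adjust $d_0$ so that the smallest $e(a,b)$ is zero, and let $\bar e$ be the largest. This multiplies $K$ by a power of $z$ and preserves its rank. Keep only $r$ agents of $A$ whose columns are independent.

Fix $n$. Choose integers $y_k^a\in[-(\tau+1),\tau+1]$ for $a\in A$ and $0\le k<n$. There are $(M+2)^{rn}$ such arrays. For each array, give agent $a$ signals in periods $kM,\dots,kM+\tau$ that sum to $y_k^a$. Set all other signals to zero.

Let $t_m=d_0+mM+2\tau$ for $m\ge0$. The signals in burst $(a,k)$ arrive at $b\in B$ between period $d_0+(k+e(a,b))M$ and $\tau$ periods later. If $k+e(a,b)\le m$, they all arrive by $t_m-\tau$. Otherwise they all arrive after $t_m$. Any procedure with delay $\tau$ therefore satisfies

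$$p^b_{t_m}=\sum_{(a,k):\ k+e(a,b)\le m}y_k^a .$$

Put $Y_a(z)=\sum_k y_k^az^k$. The right-hand side above is the sum of the coefficients of degree at most $m$ in $(K(z)Y(z))_b$. So the estimates in $B$ through period $t_{n+\bar e}$ determine $KY$. The columns of $K$ are independent, so these estimates determine the array.

Let $B'$ be the set of agents reachable from $B$ without meeting $C$. Their signals are zero, and their neighbors lie in $B'\cup C$. By induction on time, the reports of $C$ through any period determine all reports and estimates in $B'$ through that period. With $T=t_{n+\bar e}+1=nM+O(1)$, it follows that

$$\prod_{i\in C}H_T^i\ge(M+2)^{rn}.$$

Take logarithms, divide by $T$, and let $n\to\infty$. ∎

**Proof of Lemma 2:** At $z=0$, the $(b,a)$ entry is

$$\mathbf 1[a\cap b\ne\emptyset]=\sum_{\emptyset\neq s\subseteq a\cap b}(-1)^{|s|-1}.$$

This matrix equals $Z^{\mathsf T}\Lambda Z$, where $Z_{sa}=\mathbf 1[s\subseteq a]$ and $\Lambda$ is diagonal with entries $\pm1$. When the sets are ordered by size, $Z$ is triangular with unit diagonal. The determinant of $(z^{e(a,b)})$ is thus a nonzero polynomial. ∎

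**Proof of Proposition 1:** *Lower bound.* We allow a general delay, for use in Proposition 2. Let $M=2\tau+1$, and let $\epsilon\in\{0,1\}$ have the parity of $L$. Then $h=(L-\epsilon M)/2$ is an integer. Assume $h\ge2$, and put $r=\lfloor(h-2)/M\rfloor+1\ge(h-1)/M$. Take

$$A=\{M\alpha:0\le\alpha<r\},\qquad B=\{h+M\beta:0\le\beta<r\},\qquad C=\{h-1,\,L-1\}.$$

Since $A\subseteq[0,h-2]$ and $B\subseteq[h,L-2]$, the set $C$ separates them. Also,

$$d(M\alpha,\,h+M\beta)=h+M\min\{\beta-\alpha,\ \epsilon+\alpha-\beta\}.$$

Thus $K_{\beta\alpha}=z^{\beta-\alpha}$ for $\alpha\ge\beta$, and $K_{\beta+1,\beta}=z^{\epsilon-1}$. For $\beta=0,\dots,r-2$ in turn, subtract $z^{-1}$ times row $\beta+1$ from row $\beta$. The result is lower triangular, with determinant $(1-z^{\epsilon-2})^{r-1}\ne0$. Lemma 1 gives

$$c_\tau(O_L)\ge\frac{(h-1)\log(M+2)}{2M^2}.\tag{2}$$

For $\tau=0$ we have $M=1$ and $h=D$, which is the stated bound.

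*Upper bound.* Let the *checker* of agent $j\in\{0,\dots,L-1\}$ be $j+D$ if $j$ is even, and $j-D$ if $j$ is odd. We first deliver each signal individually to its checker.

Let $U_t^i$ list the signals $x^{i-k}_{t-k}$ with $1\le k<D$ whose source has an even label. Let $V_t^i$ list the signals $x^{i+k}_{t-k}$ with $1\le k<D$ whose source has an odd label. Each list has at most $\lfloor D/2\rfloor+1$ entries, and we pad both with zeros to that length. In period $t+1$, agent $i$ reports $x_t^i$ and the vector $U_t^i+V_t^i$ modulo 3.

We claim that at the end of period $t$, agent $i$ knows $x^{i-k}_{t-k}$ for even sources and $x^{i+k}_{t-k}$ for odd sources, for all $0\le k\le D$. This is clear at $t=0$. Suppose it holds through $t$. Then $i$ can form her report. Agent $i+1$ already knew every entry of $V_t^i$ at the end of period $t-1$, so she recovers $U_t^i$. Likewise, agent $i-1$ recovers $V_t^i$. Together with $x^i_t$, this proves the claim for $t+1$. In particular, the checker of $j$ knows $x_u^j$ at the end of period $u+D$.

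Now add two words to each report, one traveling in each direction. From each incoming word, an agent subtracts the signals in it for which she is the checker. She adds the two remainders and her own new signal to her estimate. In the next period she forwards each remainder, with that new signal added, in its direction of travel. The subtractions are feasible because $x_u^j$ reaches its checker in these words in periods $u+D$ and $u+L-D\ge u+D$. The checker separately adds $x_u^j$ to her own estimate in period $u+D$.

Every agent other than $j$ and the checker lies inside exactly one of the two arcs joining them. She receives $x_u^j$ once, after $k\le L-D-1\le D$ steps, and so along a shortest path. The procedure is therefore strongly Bayesian, and its size is at most $(D/2+2)\log3+2\ell$. ∎

**Proof of Proposition 2:** Under the assumptions, $M\le0.3L$. Hence $h-1\ge0.35L-1\ge L/4$, and (2) gives $c_\tau(O_L)\ge L\log(M+2)/(8M^2)$. This proves the lower bound.

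For the upper bound, $c_\tau(G)\le L\log3$ covers $\tau<5$. Otherwise let $w=\lfloor\tau/5\rfloor$. Choose a maximal set of *centers* at pairwise distances greater than $2w$. The balls of radius $w$ around them are disjoint and each contains at least $w$ agents, so there are at most $L/w$ centers. By maximality, everyone is within $2w$ of a center.

Give each other agent a parent who is one step closer to the set of centers. This divides the agents into trees of depth at most $2w$. Let $n_c$ be the number of agents in the tree of center $c$.

Divide time into windows of $w$ periods, and consider the window ending in period $t_0$. In period $t_0+2w-k+1$, each agent at depth $k\ge1$ reports the total of this window's signals in her subtree. Center $c$ then knows her tree's total at the end of period $t_0+2w$. Each agent $i$ learns this total in period $t_0+2w+d(c,i)$, adds it to her estimate, and repeats it once in the next period. The schedule is fixed in advance, so no labels are needed.

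A signal $x_u^j$ in this total satisfies $t_0-w<u\le t_0$ and $d(j,c)\le2w$. Agent $i$ therefore counts it once, between periods $u+d(i,j)$ and $u+d(i,j)+5w$. So the procedure has delay $\tau$.

Since $\log y\le y$, the number of bits each agent sends for one window is at most

$$2\sum_c\log(2wn_c+1)\le2\sum_c\Big(\log(3w^2)+\frac{n_c}{w}\Big)\le\frac{2L}{w}\big(\log(3w^2)+1\big).$$

Dividing by $w$ proves the upper bound. ∎

**Proof of Corollary 1:** By Proposition 2, if $\tau$ is a sufficiently large constant multiple of $\sqrt L$, then $c_\tau(G)\le\ell$ in every network once $L$ is large.

Conversely, suppose $\tau\le L/10$ and $c_\tau(O_L)\le m\ell$. Then

$$(\tau+1)^2\ge\frac{\kappa_1L\log(\tau+2)}{m\ell}.$$

For large $L$, this first gives $\tau+2\ge L^{1/3}$. Substituting that bound into the logarithm gives $\tau=\Omega(\sqrt{L/m})$. ∎

**Proof of Proposition 3:** (1) For $i\ne j$, let $P_j(i)$ be the set of neighbors of $i$ who are closer to $j$ than $i$ is. We use two standard facts about networks without simple circles. Write $n=d(j,i)$.

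*(a) $P_j(i)$ is a clique.* Suppose two of its members are not linked. Join them by a shortest path whose interior lies within distance $n-2$ of $j$. Together with $i$, this path forms a simple circle, a contradiction.

*(b) A neighbor $h$ of $i$ satisfies $d(j,h)\le n$ if and only if $h$ belongs to $P_j(i)$ or is linked to one of its members.* Only the "only if" direction with $d(j,h)=n$ needs proof. Take a shortest path from $i$ to $h$ with a nonempty interior lying within distance $n-1$ of $j$. If the interior had two or more agents, the link $ih$ would complete a simple circle. So the interior is a single agent, who belongs to $P_j(i)$.

In a graph without simple circles, the agents can be numbered so that the set $N_i^+$ of higher-numbered neighbors of each $i$ is a clique (Fulkerson and Gross 1965). Then $|N_i^+|\le\omega-1$.

For $J\subseteq N_i^+$, let $m_t^i(J)$ be the sum of the signals that arrive at $i$ in period $t$ and have arrived at no member of $J$ by then. This is a word. In period $t+1$, agent $i$ reports all these words, of which there are at most $2^{\omega-1}$. Since $m_t^i(\emptyset)=q_t^i-q_{t-1}^i$, it suffices to show that she can compute them. At $t=0$, they all equal $x_0^i$.

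Suppose $i$ knows her own and her neighbors' words dated $t$ or earlier. Let $\bar m_t^h(J)$ be the sum of the signals that have arrived by period $t$ at $h$ but at no member of $J$. For nonempty $J$ it equals $m_t^h(J)$, because anything that arrived at $h$ earlier has reached her neighbors. For $J=\emptyset$ it equals $\sum_{u\le t}m_u^h(\emptyset)$. So $i$ knows these sums for $h\in N_i\cup\{i\}$.

Take a nonempty clique $S\subseteq N_i\cup\{i\}$, and classify signals by the highest-numbered member of $S$ they have reached. The sum of the signals that have arrived at *some* member of $S$ by period $t$ is then

$$\sum_{h\in S}\bar m_t^h(\{k\in S:k>h\}).$$

By inclusion and exclusion over the subsets of $S$, agent $i$ obtains the sum $I(S)$ of the signals that have arrived at *every* member of $S$ by period $t$.

For a nonempty clique $P\subseteq N_i$, let $E(P)$ be the sum of $x^j_{t+1-d(i,j)}$ over sources $j\ne i$ with $P_j(i)=P$. By (a), for every nonempty clique $S\subseteq N_i$,

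$$I(S)-I(S\cup\{i\})=\sum_{P\supseteq S}E(P).$$

Agent $i$ solves these equations for $E$, starting with the largest cliques. By (b), $m_{t+1}^i(J)$ equals $x_{t+1}^i$ plus the sum of $E(P)$ over those $P$ that neither contain nor have a link to a member of $J$. This completes the induction.

(2) Let $k=\omega-1$, and let $C=\{1,\dots,k\}$ be a clique. For each nonempty subset of $C$, add one agent to $A$ and one to $B$, each linked to exactly that subset. The largest clique has $\omega$ agents. The neighbors of an added agent form a clique, so she lies on no simple circle. Hence the network has none.

The distance from $a\in A$ to $b\in B$ is 2 if their subsets intersect, and 3 otherwise. Lemmas 1 and 2 give $c_0(G)\ge(2^k-1)(\log3)/k$. Here $L=2^\omega+\omega-3$, so $\ell\le\omega+2$. The claim follows from $(\omega-1)(\omega+2)\le\omega^2\log3$. ∎

Propositions 4 and 6 use a standard property of hyperbolic networks. Write

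$$(a|b)_o=\tfrac12\big(d(o,a)+d(o,b)-d(a,b)\big).$$

**Lemma 3.** *In a $\delta$-hyperbolic network, let $a'$ and $b'$ lie on shortest paths from $o$ to $a$ and to $b$, respectively. If $d(o,a')=d(o,b')=m\le(a|b)_o$, then $d(a',b')\le4\delta$.*

**Proof:** Definition 2 implies $(x|y)_o\ge\min\{(x|v)_o,(v|y)_o\}-\delta$ for all $x,y,v$. We have $(a'|a)_o=(b|b')_o=m$. Two applications of the inequality give $(a'|b')_o\ge m-2\delta$. Hence $d(a',b')=2m-2(a'|b')_o\le4\delta$. ∎

**Proof of Proposition 4:** Put $R=4\delta+2$.

*Step 1: Tags.* Fix a source $j$. The *predecessor* of an agent other than $j$ is her lowest-numbered neighbor among those closer to $j$. For an agent $i$ with $d(j,i)=n$, following predecessors gives a shortest path $j=i_0,\dots,i_n=i$. Let

$$W_m=\{v:\ d(j,v)=m,\ d(v,i_m)\le4\delta\},\qquad m_0=\max\{0,n-R\}.$$

The tag $\theta_j(i)$ is the ordered list of the pairs $(i_m,W_m)$ for $m_0\le m\le n$. The indices $m$ are not recorded.

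*Step 2: A tag determines nearby relative distances.* We claim that whenever $d(v,i)\le R$,

$$d(j,v)-d(j,i)=d(W_{m_0},v)-(n-m_0).\tag{3}$$

If $m_0=0$, then $W_0=\{j\}$ and (3) is immediate. Otherwise, both $d(j,v)$ and $(v|i)_j$ are at least $n-d(v,i)\ge m_0$. By Lemma 3, a shortest path from $j$ to $v$ passes through $W_{m_0}$. Hence $d(j,v)\ge m_0+d(W_{m_0},v)$. The triangle inequality gives the reverse inequality, which proves (3). Its right-hand side depends on $j$ only through the tag, since $n-m_0+1$ is the length of the list.

Now let $h$ be a neighbor of $i$. Since $R\ge2$, equation (3) shows that $\theta_j(i)$ determines whether $i$ is the predecessor of $h$. If she is, it also determines the set

$$\{v:\ d(j,v)=n+1,\ d(v,h)\le4\delta\},$$

which lies within distance $R$ of $i$. It then determines $\theta_j(h)$: append $h$ with this set, and drop the first pair if the list has more than $R+1$ pairs.

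*Step 3: The procedure.* A *candidate tag* at $i$ is a walk of at most $R$ links ending at $i$, together with a subset of the ball of radius $4\delta$ around each of its agents. In period $t+1$, agent $i$ reports, for each candidate $\theta$ in lexicographic order, the word

$$\sum_{j:\ \theta_j(i)=\theta}x^j_{t-d(j,i)}.$$

Her neighbor $h$ keeps the words whose tags make $i$ her predecessor. She converts these tags as in Step 2 and adds together words with the same new tag. She gives her own new signal the one-pair tag $(h,\{h\})$. Candidates that correspond to no source carry zero, so their treatment is irrelevant.

For each source $j\ne h$, agent $h$ has exactly one predecessor. By induction on time, she thus obtains her own words for the next period. Their total is $q^h_{t+1}-q^h_t$, so the procedure is strongly Bayesian.

*Step 4: Size and knowledge.* A ball of radius $4\delta$ has at most $\beta=\Delta^{4\delta+1}$ agents. The number of candidates is at most

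$$\sum_{k=0}^R\Delta^k2^{\beta(k+1)}\le(\Delta2^\beta)^{R+1}\le2^{(8\delta+6)\beta}\le2^{\Delta^{5\delta+3}},$$

where the last step uses $8\delta+6\le3^{\delta+2}$.

In (3), $d(W_{m_0},v)\le2R$ because $i_{m_0}\in W_{m_0}$. All the agents and paths that $h$ uses therefore lie within distance $3R+1=12\delta+7$ of her. ∎

**Proof of Corollary 2:** Wu and Zhang (2011) prove that, for $k\ge4$, a connected graph with no chordless cycle longer than $k$ is $(\lfloor k/2\rfloor/2)$-hyperbolic. The first claim follows from this result, Proposition 4 and (1). If simple circles have unbounded length, the family contains $O_L$ for arbitrarily large $L$, and Proposition 1 applies. ∎

**Proof of Proposition 5:** Put $M=2\tau+1$, $n=\lfloor\delta/4\rfloor$ and $k=(\Delta-1)^n$. The assumptions give $M\le\delta/8\le k$ and $k\ge2^{10}$.

*Step 1: The network.* Start with the complete binary tree of depth $k+1$ with root $o$, and subdivide every edge once. Call the resulting tree $Q$. It has fewer than $2^{k+3}$ nodes. Every neighbor of a leaf or of a node of degree 3 has degree 2. Each of the two branches at $o$ has $2^k$ leaves, and in each branch we label them by the subsets of $\{1,\dots,k\}$.

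The network has two kinds of parts.

- For each $c\in\{1,\dots,k\}$, take a copy of $Q$, with an agent $(v,c)$ for each node $v$. If $v$ is a leaf whose label does not contain $c$, replace the link at $(v,c)$ by a path of length $M+1$.
- For each node $v$ of degree at most 2, add a *hub*. It consists of a complete $(\Delta-1)$-ary tree of height $n$, together with a path of length $M$ from its $c$-th leaf to $(v,c)$, for every $c$.

This network is connected, and its degrees are at most $\Delta$.

Define a map $\pi$ from agents to nodes of $Q$. It sends to $v$ the agents $(v,c)$, the hub at $v$ and, if $v$ is a leaf, the interior agents of the lengthened links at $v$. Linked agents are sent to equal or adjacent nodes. Each set $\pi^{-1}(v)$ has at most $k+2k+k(M-1)+kM\le4kM$ agents. Hence $L\le2^{k+5}k^2$ and $\ell\le2k$.

*Step 2: Hyperbolicity.* Each set $\pi^{-1}(v)$ lies within distance $\lambda=n+2M$ of a single agent $w_v$. If $v$ has a hub, take its root. Otherwise take the root of the hub at an adjacent node.

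Consider any four agents. Choose a centroid $v$ of their images, so that each component of $Q-v$ contains at most two of the four images, counted with multiplicity. If some component contains two, pair the corresponding agents and pair the other two. Otherwise pair the agents arbitrarily.

Every path from an agent $x$ in one pair to an agent $y$ in the other meets $\pi^{-1}(v)$. Therefore

$$d(x,y)\ge d(x,w_v)+d(w_v,y)-2\lambda .$$

Let $\Sigma$ be the sum of the four agents' distances to $w_v$. All three sums in Definition 2 are at most $\Sigma$, and two of them are at least $\Sigma-4\lambda$. Since $4\lambda=4n+8M\le2\delta$, the network is $\delta$-hyperbolic.

*Step 3: Distances.* Let $A$ consist of the hub roots at leaves with nonempty labels in one branch. Let $B$ be the corresponding set in the other branch. We identify these agents with their labels. The set $C=\{(o,c):1\le c\le k\}$ separates $A$ from $B$.

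Put $d_0=2(n+M)+4(k+1)$. A path from $a\in A$ to $b\in B$ uses $n+M$ links to leave the first hub and $n+M$ links inside the last. In between, it uses at least $4(k+1)$ links of the copies of $Q$.

If this middle part changes copies, it crosses a hub and uses at least $2M$ further links. If it stays in copy $c$, the whole path has length

$$d_0+M\big(\mathbf 1[c\notin a]+\mathbf 1[c\notin b]\big).$$

Since the labels are nonempty, minimizing gives $d(a,b)=d_0+M\cdot\mathbf 1[a\cap b=\emptyset]$.

*Step 4: The bound.* Lemmas 1 and 2 give

$$\frac{c_\tau(G)}{\ell}\ge\frac{2^k-1}{Mk\ell}\ge\frac{2^k-1}{2k^3}\ge2^{k/2}.$$

Finally, $k/2\ge(\Delta-1)^{\delta/4-2}\ge(\Delta-1)^{\delta/5}\ge\Delta^{\delta/8}$. These steps use $\delta\ge40$ and $(\Delta-1)^8\ge\Delta^5$. ∎

**Proof of Proposition 6:** Fix an agent $o$ and a shortest-path spanning tree rooted at $o$. Write $|i|=d(o,i)$, and let $i_m$ be the ancestor of $i$ at depth $m$. Each agent counts as her own ancestor and descendant.

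*Step 1: Routes.* For agents $u,v$ of equal depth, write $u\sim v$ if they have descendants $u',v'$ of equal depth with $d(u',v')\le4\delta$. This relation is reflexive, and it passes from two agents to their parents.

If $u\sim v$, then $d(u,v)\le8\delta$. When $|u'|-|u|\le2\delta$, this follows from the triangle inequality. Otherwise $|u|<|u'|-2\delta\le(u'|v')_o$, and Lemma 3 applies.

For a source $j$ and a receiver $i$, let $m^*$ be the largest $m\le\min\{|i|,|j|\}$ with $j_m\sim i_m$. Lemma 3 gives $m^*\ge\lfloor(i|j)_o\rfloor$. Consider the route that goes up the tree from $j$ to $j_{m^*}$, along a shortest path to $i_{m^*}$, and down the tree to $i$. Its length is at least $d(i,j)$ and at most

$$|i|+|j|-2m^*+8\delta\le d(i,j)+8\delta+1.$$

*Step 2: The procedure.* At the end of period $t$, agent $u$ holds at most $\Delta+1$ *parts*. One part is her own signal $x_t^u$. For each child $u'$, another part is the sum of $x^j_{t-(|j|-|u|)}$ over the descendants $j$ of $u'$. In the next period she reports the total of her parts, which becomes a part held by her parent. Each part is also relayed separately, along shortest paths, to everyone within distance $8\delta$ of $u$.

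In each period, agent $v$ adds to her estimate all the parts that have just reached her from agents $u\sim v$, including her own current parts. She also adds the word addressed to her by her parent, if any. In the next period she addresses to each child $v'$ the sum of these same terms, except that she omits any part associated with a child $u'\sim v'$.

*Step 3: Correctness and size.* A signal of $j$ can enter $i$'s estimate only by crossing from $j_m$ to $i_m$ at a depth $m\le m^*$. If $m<m^*$, then $j_{m+1}\sim i_{m+1}$, so that copy is omitted from the word addressed to $i_{m+1}$. If $m=m^*$, then either $i=i_m$, or $j=j_m$, or $j_{m+1}\not\sim i_{m+1}$. In each of these cases the copy reaches $i$. So $i$ counts the signal exactly once, along the route in Step 1, and the procedure has delay $8\delta+1$.

Every transmitted sum contains at most one signal per source and is therefore a word. In each period, an agent relays the parts of at most $\Delta^{8\delta+1}$ agents, sends one word upward, and sends at most $\Delta$ words downward. The total is at most $(\Delta+1)(\Delta^{8\delta+1}+1)\le\Delta^{8\delta+3}$. ∎
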